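# Harmonic Features Meet Coalescing Particles: Exact Error Asymptotics for Linear Index Functions in Planar EIT

Claude

*Autonomous unpublished manuscript*

## Abstract

The best possible accuracy is determined for the dictionary of index functions that Guo, Cao and Chen use to motivate their Transformer for electrical impedance tomography. Its elements apply an arctangent to a linear combination of harmonic features built from $L$ boundary measurements. For a bounded convex planar body, an inclusion $D$ bounded by finitely many Lipschitz graphs, and coefficients at most exponentially large in $L$, the least $L^1$ error is $(\frac\pi2+o(1))\,\kappa(D)/\log L$. The constant $\kappa(D)$ is a least action: particles start at the singularities forced by the shape, may merge, and must reach the boundary in unit time. The same formula holds without coefficient bounds for the harmonic extensions themselves and for harmonic polynomials. The constant is computed in several cases and can jump under arbitrarily small smooth perturbations of a disc. Allowing products of two features, as attention does, gives an algebraic rate.

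## 1 Introduction

Electrical impedance tomography (EIT) seeks an inclusion $D$ inside a body $\Omega$ from currents and voltages on $\partial\Omega$. We work throughout under the following assumption.

**(H)** $\Omega\subset\mathbb R^2\cong\mathbb C$ is bounded, open and convex. The set $D\Subset\Omega$ is nonempty and equals the interior of its closure, and $\partial D$ lies in finitely many rotated Lipschitz graphs. The conductivity is $\sigma=\sigma_1>1$ in $D$ and $\sigma=\sigma_0=1$ elsewhere.

This covers finite unions of ellipses in a square, the benchmark of Guo, Cao and Chen (2023).

Let $\Lambda_\sigma$ be the Neumann-to-Dirichlet map. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of $\Lambda_{\sigma_0}-\Lambda_\sigma$, with eigenfunctions $g_l$ orthonormal in $L^2(\partial\Omega)$. The *harmonic extension* $\phi_l$ solves
$$\Delta\phi_l=0\ \text{ in }\Omega,\qquad \mathbf n\cdot\nabla\phi_l=(\Lambda_\sigma-\Lambda_{\sigma_0})g_l\ \text{ on }\partial\Omega,\qquad \int_{\partial\Omega}\phi_l=0 .$$
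Theorem 1 of Guo, Cao and Chen approximates the characteristic function $\mathcal I^D$ from the dictionary
$$\mathcal I=a_1+a_2\arctan(a_3v),\qquad v=\sum_{l\le L}\big(b_l\,\partial_{x_1}\phi_l+c_l\,\partial_{x_2}\phi_l\big),\tag{1}$$
with coefficients that may depend on $D$.

That theorem gives no rate. It is also stated in the uniform norm, where it cannot hold, because every continuous function is at distance at least $1/2$ from $\mathcal I^D$. We therefore use the $L^1$ norm and ask how small the error can be.

The obstruction is the maximum principle. Every component of a superlevel set of $v$ reaches $\partial\Omega$, so a reconstruction must contain misclassified channels leading out of the body. We find the cheapest system of channels. As a result, the number of measurements needed for error $\varepsilon$, with coefficients at most exponential in $L$, is
$$L=\exp\Big(\frac{\pi\kappa(D)+o(1)}{2\varepsilon}\Big).$$

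## 2 Background, related work, and contributions

**Sampling methods.** Harmonic extensions enter EIT reconstruction through the direct sampling method of Chow, Ito and Zou (2014). Guo and Jiang (2021) relate them to the factorization method of Brühl (2001) through the series $\sum_l\lambda_l^{-3}(\mathbf d\cdot\nabla\phi_l)^2$. The proof in Guo, Cao and Chen (2023) uses this series. It is quadratic in the features, so it lies outside (1) and outside our lower bound. Section 3.4 treats quadratic read-outs.

**Sign and area.** The closest earlier work is Nazarov, Polterovich and Sodin (2005). A harmonic function that vanishes at the centre of the unit disc and has doubling index $\mathcal N\ge3$ is positive on an area at least $c/\log\mathcal N$, and this order is attained. Wang (2026) finds the optimal order in higher dimensions. Thin channels also govern Erdős's minimal-area problem for lemniscates (Krishnapur, Lundberg and Ramachandran, 2025; Pendyala, 2026; Tzachristas, 2026). These works do not treat the approximation of a prescribed shape.

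**Borrowed techniques.** Lemma 3 adapts an argument of Nazarov, Polterovich and Sodin. Lemma 2 combines the length–area method (Ahlfors, 1973) with a good-squares argument in the style of Donnelly and Fefferman (1988). Gluing subharmonic functions along corridors and then solving a $\bar\partial$ equation follows Buhovsky, Glücksam, Logunov and Sodin (2019). Our action is related to the branched transport costs of Gilbert (1967) and Xia (2003).

### 2.1 Contributions

- *An exact asymptotic formula.* Under (H), and with exponentially bounded coefficients, the error of (1) is determined to leading order for every inclusion.
- *A variational description of the constant.* Lower and upper bounds lead to the same problem for coalescing particles, in which time is the logarithm of the local frequency.
- *A separation between linear and multiplicative read-outs.* With the same data and coefficient bound, products of two features achieve error $O(L^{-\alpha})$ for some $\alpha>0$.

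## 3 Interplay between harmonic features and coalescing particles

Two questions guide this section.

- **(Q1)** Which geometric quantity measures the cost of a shape?
- **(Q2)** Which change of architecture removes that cost?

### 3.1 From inclusions to least action

A *drainage forest* is a finite rooted forest in which each vertex has a position in $\overline\Omega$ and a time in $[0,1]$. Times increase strictly towards the roots, and all roots lie on $\partial\Omega$. Its *action* is
$$\sum_{\text{edges }e}\frac{|e|^2}{\Delta t_e},$$
where $|e|$ is the distance between the endpoints of $e$ and $\Delta t_e$ is their time difference. Thus particles that have merged pay only once.

For a finite set $F$, let $\mathcal A(F)$ be the infimum of the action over forests with a vertex at each point of $F$. For $K\subset\overline\Omega$, put $\mathcal A(K)=\sup\{\mathcal A(F):F\subset K\text{ finite}\}$.

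A *cut* for $D$ is a compact set $\Sigma\subset\overline\Omega$ of zero area for which some holomorphic $f$ on $\Omega\setminus\Sigma$ satisfies
$$\operatorname{Re}f>0\ \text{ on }D\setminus\Sigma,\qquad \operatorname{Re}f<0\ \text{ on }\Omega\setminus(\overline D\cup\Sigma).$$
For example, $\partial D$ is a cut, with $f=\pm1$. The answer to (Q1) is
$$\kappa(D)=\inf\{\mathcal A(\Sigma):\Sigma\text{ is a cut for }D\}.$$
This number is positive and finite by Proposition 5.

**Theorem 1.** *Assume (H) and fix $C_0>0$. Let $E_L(D)$ be the infimum of $\|\mathcal I^D-a_1-a_2\arctan(a_3v)\|_{L^1(\Omega)}$ over any one of the following classes:*

*(a) $v$ is as in (1), and all $a_i,b_l,c_l$ have modulus at most $e^{C_0L}$;*

*(b) $v\in\operatorname{Span}\{1,\phi_1,\dots,\phi_L\}$, with no coefficient bounds;*

*(c) $v$ is a harmonic polynomial of degree at most $L$, with no coefficient bounds.*

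*Then*
$$\lim_{L\to\infty}E_L(D)\log L=\frac\pi2\,\kappa(D).$$

The limit does not depend on the contrast $\sigma_1$. For large $C_0$, class (a) allows weights of size $\lambda_L^{-3}$, by Lemma 1. When $D$ and $\Omega$ are concentric discs, the functions $v$ in (1) are exactly the harmonic polynomials of degree less than $\lceil L/2\rceil$, so (c) removes the coefficient bound.

The span in Guo, Cao and Chen is printed without a separator and could be read as a span of products $\partial_{x_1}\phi_l\,\partial_{x_2}\phi_l$. These products are harmonic too, and the lower bound in (a) holds for that reading as well.

### 3.2 From misclassified area to particle paths

For a nonzero harmonic function $u$ and a disc $B$, the *doubling index* is $\mathcal N_u(B)=\log(\sup_B|u|/\sup_{B/2}|u|)$.

**Theorem 2.** *Assume (H). Let $T_k\to\infty$, and let $u_k$ be nonzero harmonic functions on $\Omega$ with $\mathcal N_{u_k}(B)\le e^{(1+o(1))T_k}$ for each disc $B\Subset\Omega$. Then*
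$$\liminf_k\,T_k\,\big|\{u_k>0\}\,\triangle\,D\big|\ge\frac\pi2\,\kappa(D).$$

The proof, in Appendix D, assigns time $t$ to the misclassified points at distance about $e^{-tT_k}$ from the zero set of $u_k$. In the limit this gives a measure on space-time. We extract a cut and a family of paths whose action is paid for by that measure.

### 3.3 From particle paths to index functions

**Theorem 3.** *Assume (H). Fix $\varepsilon>0$ and a disc $B_*\Supset\Omega$. For every large $T$ there is a holomorphic $H$ on $B_*$ with $|H|\le\exp(e^T)$ and*
$$\Big\|\mathcal I^D-\tfrac12-\tfrac1\pi\arctan\operatorname{Re}H\Big\|_{L^1(\Omega)}\le\frac{\frac\pi2\kappa(D)+\varepsilon}{T}.$$

In Appendix E each edge of a forest becomes a channel of area about $\pi|e|^2/(T\Delta t_e)$. A random perturbation then ensures that only half of the channel area is misclassified.

### 3.4 From linear read-outs to products

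Attention multiplies two linear read-outs, a query and a key. Sums of such products answer (Q2).

**Proposition 4.** *Assume (H). In class (a), let $v$ instead be a linear combination of the products $\partial_{x_i}\phi_l\,\partial_{x_j}\phi_m$ with $l,m\le L$, under the same coefficient bound. Then the least $L^1$ error is $O(L^{-\alpha})$ for some $\alpha>0$.*

## 4 Examples

Write $d(x)=\operatorname{dist}(x,\partial\Omega)$.

**Proposition 5.** *Under (H), $\operatorname{dist}(D,\partial\Omega)^2\le\kappa(D)\le\mathcal A(\partial D)<\infty$. Moreover:*

*(i) $\kappa(D)=\operatorname{dist}(D,\partial\Omega)^2$ if $D$ is a disc. The same holds for an ellipse with semi-axes $p>q$, provided $\Omega$ lies inside the confocal ellipse whose semi-axes sum to $(p+q)^2/(p-q)$.*

*(ii) $\kappa(D)=\mathcal A(\partial D)$ if no nonempty relatively open part of $\partial D$ is an analytic arc.*

*(iii) For fixed shapes $D_j$ and finitely many distinct points $x_j\in\Omega$, $\kappa\big(\bigcup_j(x_j+\varepsilon D_j)\big)\to\mathcal A(\{x_j\})$ as $\varepsilon\to0$.*

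*(iv) If $x_1,x_2$ have midpoint $m$ and $a=\frac12|x_1-x_2|\le d(m)$, then*
$$\mathcal A(\{x_1,x_2\})=\min\big\{d(x_1)^2+d(x_2)^2,\ (d(m)+a)^2\big\}.$$

The two terms in (iv) correspond to separate channels and to channels that merge. In the unit disc we obtain the following values.

| Inclusion | $\kappa(D)$ |
|---|---|
| Concentric disc of radius $1/2$ | $1/4$ |
| Smooth, nowhere analytic perturbations of that disc, as they tend to it | at least $1/2-o(1)$ |
| Two shrinking inclusions at $\pm a$ | tends to $\min\{2(1-a)^2,(1+a)^2\}$ |

The second row follows from (ii), (iv) and the continuity estimate (2) below. An arbitrarily small smooth perturbation can therefore roughly square the number of measurements needed as the target error tends to zero.

## 5 Conclusion

For linear read-outs of harmonic features, Theorem 1 identifies both the rate $1/\log L$ and its dependence on the shape. Proposition 4 shows that one multiplication removes this barrier.

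The results have three limitations. They are planar and assume a convex body. They concern representation, with coefficients depending on $D$, and say nothing about training. Finally, we do not know whether the coefficient bound in class (a) can be dropped for every $D$.

## References

- L. Ahlfors. *Conformal Invariants*. McGraw-Hill, 1973.
- M. Brühl. Explicit characterization of inclusions in electrical impedance tomography. *SIAM J. Math. Anal.* 32, 2001.
- L. Buhovsky, A. Glücksam, A. Logunov, M. Sodin. Translation-invariant probability measures on entire functions. *J. Anal. Math.* 139, 2019.
- Y. T. Chow, K. Ito, J. Zou. A direct sampling method for electrical impedance tomography. *Inverse Problems* 30, 2014.
- H. Donnelly, C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. *Invent. Math.* 93, 1988.
- E. Gilbert. Minimum cost communication networks. *Bell Syst. Tech. J.* 46, 1967.
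- R. Guo, S. Cao, L. Chen. Transformer meets boundary value inverse problems. *ICLR*, 2023. arXiv:2209.14977.
- R. Guo, J. Jiang. Construct deep neural networks based on direct sampling methods for solving electrical impedance tomography. *SIAM J. Sci. Comput.* 43, 2021.
- L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.
- L. Hörmander. *Notions of Convexity*. Birkhäuser, 1994.
- H. Kang, J. K. Seo, D. Sheen. The inverse conductivity problem with one measurement: stability and estimation of size. *SIAM J. Math. Anal.* 28, 1997.
- M. Krishnapur, E. Lundberg, K. Ramachandran. On the area of polynomial lemniscates. arXiv:2503.18270, 2025.
- F. Nazarov, L. Polterovich, M. Sodin. Sign and area in nodal geometry of Laplace eigenfunctions. *Amer. J. Math.* 127, 2005. arXiv:math/0402412.
- T. Ohsawa, K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Math. Z.* 195, 1987.
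- V. S. Pendyala. Sharp order in Erdős's minimum-area problem for polynomial lemniscates. arXiv:2606.17097, 2026.
- I. Tzachristas. A solution to the Erdős Problem #1040. arXiv:2609.06050, 2026.
- Z. Wang. Sharp lower bounds for the volumes of nodal and positivity sets of harmonic functions. arXiv:2609.11444, 2026.
- Q. Xia. Optimal paths related to transport problems. *Commun. Contemp. Math.* 5, 2003.

## Appendix A. Notation and quoted results

We write $|E|$ for area, $B_r=B(0,r)$, and $cB$ for the concentric dilate of a disc $B$. Besides textbook function theory, we use the following results.

**(R1) Propagation of smallness.** Let $G$ be a domain, $K\subset G$ compact and $B\subset G$ a disc. There are $C$ and $\alpha\in(0,1)$ such that $\sup_K|u|\le C(\sup_B|u|)^\alpha(\sup_G|u|)^{1-\alpha}$ for all harmonic $u$.

**(R2) Compactness** (Hörmander, 1994, §3.2). A family of subharmonic functions on a domain is precompact in $W^{1,1}_{\rm loc}$ if it is locally bounded above and its maxima on a fixed compact set are bounded below.

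**(R3) Gelfond's inequality** (Nazarov, Polterovich and Sodin, 2005, (1.7)). A nonzero harmonic function on $B$ changes sign at most $C(1+\mathcal N_u(B))$ times on $\partial(B/2)$.

**(R4) Weighted estimates** (Hörmander, 1990, Theorem 4.4.2; Ohsawa and Takegoshi, 1987). Let $\varphi$ be continuous and subharmonic on a disc. The following hold with $C$ depending only on the disc.

- The equation $\bar\partial\psi=\beta$ has a solution with $\int|\psi|^2e^{-\varphi}\le C\int|\beta|^2e^{-\varphi}$ whenever the right side is finite.
- For each point $z$ there is a holomorphic $f$ with $f(z)=1$ and $\int|f|^2e^{-\varphi}\le Ce^{-\varphi(z)}$.

We also need a continuity estimate. For finite lists of points in $\overline\Omega$, with repetitions allowed,
$$\sqrt{\mathcal A(\{x_i'\})}\le\sqrt{\mathcal A(\{x_i\})}+\Big(\sum_i|x_i-x_i'|^2\Big)^{1/2}.\tag{2}$$
To prove it, compress a forest for $\{x_i\}$ into the time interval $[s,1]$, attach each $x_i'$ at time $0$, and optimize over $s$.

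## Appendix B. Background of EIT

For mean-zero $g\in L^2(\partial\Omega)$, let $u_g$ be the harmonic function with Neumann data $g$ and zero boundary mean. Then $\|\nabla u_g\|_{L^2(\Omega)}\le C\|g\|$ and $\phi_l=-\lambda_lu_{g_l}$. The monotonicity inequality (Kang, Seo and Sheen, 1997) states that
$$(1-\sigma_1^{-1})\int_D|\nabla u_g|^2\le\langle(\Lambda_{\sigma_0}-\Lambda_\sigma)g,g\rangle\le(\sigma_1-1)\int_D|\nabla u_g|^2.\tag{3}$$
In particular this compact self-adjoint operator is injective, so the $g_l$ form a basis of the mean-zero functions.

**Lemma 1.** *We have $e^{-Cl}\le\lambda_l\le Ce^{-cl}$. For small $s>0$, the tail $w=\sum_{l>n}\langle g,g_l\rangle u_{g_l}$ satisfies*
$$|\nabla w|\le Cs^{-1}\exp(-cs^Cn)\,\|g\|\qquad\text{on }\Omega_s=\{x\in\Omega:d(x)>s\}.$$

*Proof.* Harmonic polynomials of degree at most $l$ satisfy $\sup_\Omega|\nabla u|\le C^l\|\nabla u\|_{L^2(D)}$. By (3) and the min–max principle, this gives the lower bound on $\lambda_l$.

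On a subspace of codimension at most $2n$, the holomorphic function $\partial_zu_g$ vanishes to order $n$ at a fixed point of $D$. The Schwarz lemma, in a convex domain compactly between $D$ and $\Omega$, gives $\sup_D|\nabla u_g|\le Ce^{-cn}\|g\|$ on this subspace. The upper bound follows.

Consequently $\|\nabla w\|_{L^2(D)}\le Ce^{-cn}\|g\|$, while $|\nabla w|\le Cs^{-1}\|g\|$ on $\Omega_{s/2}$. By convexity, each point of $\Omega_s$ is joined to a fixed disc in $D$ by a chain of $O(\log\frac1s)$ discs with radii comparable to their distance from $\partial\Omega$. Apply the three circles theorem to $\partial_zw$ along this chain. ∎

## Appendix C. Proofs of Theorem 1 and Proposition 4

**Lower bound in Theorem 1.** Consider index functions $\mathcal I$ whose errors tend to zero along a sequence of $L$. Since
$$\|\mathcal I-\mathcal I^D\|_{L^1}\ge\int_0^1|\{\mathcal I>t\}\triangle D|\,dt,$$
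some superlevel set differs from $D$ by at most the error. For large $L$ this set is neither empty nor $\Omega$. It therefore equals $\{u>0\}$ for a nonconstant harmonic function $u=\pm v-c$.

We claim that $|\nabla v|\le C_Ke^{CL}$ on each compact $K\subset\Omega$, and that $\sup|\nabla v|\ge e^{-CL}$ on one fixed compact set.

- In class (a), under either reading, the first bound holds because the features are harmonic and locally bounded uniformly in $l$. Also, $\mathcal I$ varies by at least $1/2$ between a fixed disc in $D$ and a fixed disc outside $\overline D$. Hence $v$ varies by at least $e^{-2C_0L}/2$, which gives the second bound.
- In classes (b) and (c), rescale so that $\|\nabla v\|_{L^2(\Omega)}=1$. Then $\|\nabla v\|_{L^2(D)}\ge e^{-CL}$, by (3) and Lemma 1 in class (b), and by polynomial growth in class (c).

By (R1), $\sup_B|\nabla v|\le e^{C_BL}\sup_{B/4}|\nabla v|$ for each disc $B\Subset\Omega$. If $B$ has radius $r$, then
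$$\sup_B|u|\le\sup_{B/2}|u|+r\sup_B|\nabla v|,\qquad r\sup_{B/4}|\nabla v|\le C\sup_{B/2}|u|.$$
So $\mathcal N_u(B)=O(L)$, and Theorem 2 applies with $T=\log L$.

**Upper bound in Theorem 1.** Apply Theorem 3 with $T=(1-\varepsilon)\log L$ and $\Omega\subset B_*/2$. Put $s=T^{-2}$ and $n=\lfloor L^{1-\varepsilon/2}\rfloor$. Since $|\Omega\setminus\Omega_s|=o(1/T)$, it suffices to approximate $\operatorname{Re}H$ within $1/L$ on $\Omega_s$.

For (a), let $g$ be the Neumann data of the real part of a primitive of $H$. Then $\partial_{x_1}u_g=\operatorname{Re}H$ and $\|g\|\le C\exp(L^{1-\varepsilon})$. Take
$$v=-\sum_{l\le n}\lambda_l^{-1}\langle g,g_l\rangle\,\partial_{x_1}\phi_l .$$
Lemma 1 gives the required accuracy, with coefficients $e^{o(L)}$.

For (b), truncate the expansion of the Neumann data of $\operatorname{Re}H$ in the same way, and adjust the additive constant. For (c), use the Taylor polynomial of $H$. Finally let $\varepsilon\to0$. ∎

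**Proof of Proposition 4.** By Jackson's theorem, some real polynomial $P$ of degree $n$ is within $C/n$ on $\overline\Omega$ of the signed distance to $\partial D$, taken positive in $D$. Then $\frac12+\frac1\pi\arctan(n^2P)$ has error $O(1/n)$.

Expanding in $z^a\bar z^b$ writes $P$ as a combination of $O(n^2)$ products of two harmonic monomials, with coefficients at most $C^n$. Each factor has the form $\partial_{x_1}u_g$ with $\|g\|\le C^n$. By Lemma 1, it is approximated within $e^{-n^2}$ on $\Omega_{1/n}$ using $n^{C'}$ features, with coefficients at most $\exp(Cn^{C'})$. Take $n=\lfloor L^{1/(2C')}\rfloor$. ∎

## Appendix D. Proof of Theorem 2

### D.1 The limiting objects

Put $X_k=\{u_k>0\}\triangle D$. Passing to a subsequence, we may assume $T_k|X_k|\to M<\infty$, and we must show $M\ge\frac\pi2\kappa(D)$. We often omit the index $k$.

For discs $B'\subset B$, (R1) gives
$$\log\big(\sup_B|u|/\sup_{B'}|u|\big)\le C_{B,B'}\big(1+\mathcal N_u(B)\big).\tag{4}$$
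Pass to a further subsequence such that, for every rational disc $B\Subset\Omega$, the index $\mathcal N_{u_k}(B)$ converges in $[0,\infty]$ and
$$\theta(B)=\lim_k T_k^{-1}\log\big(2+\mathcal N_{u_k}(B)\big)\in[0,1]$$
exists. Define
$$\tau(z)=\inf_{B\ni z}\theta(B),\qquad \Sigma=\partial\Omega\cup\{z\in\Omega:\mathcal N_{u_k}(B)\to\infty\text{ for all }B\ni z\}.$$
Then $\tau$ is upper semicontinuous and $\Sigma$ is compact.

Let $B'\subset B\Subset\Omega$ be arbitrary discs. Applying (4) to small discs inside $B$, and then to the overlaps of a finite cover of $\overline B$, gives
$$2+\mathcal N_u(B)\ge e^{(\sup_B\tau-o(1))T},\qquad \log\frac{\sup_B|u|}{\sup_{B'}|u|}\le e^{(\max_{\overline B}\tau+o(1))T}.\tag{5}$$

Assign to each point the time
$$\ell_k(z)=\min\Big\{2,\ T_k^{-1}\log^+\frac1{\operatorname{dist}(z,\{u_k=0\})}\Big\}.$$
Let $\mu_k$ be the image of $T_k\mathbf 1_{X_k}\,dx$ under $z\mapsto(z,\ell_k(z))$. We may assume that $\mu_k$ converges weakly to a measure $\mu$ of mass $M$ on $\overline\Omega\times[0,2]$.

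### D.2 The cost of a short time step

**Lemma 2.** *Let $B=B(z_0,R)\Subset\Omega$. If $0<a<\tau(z_0)$ and $\max_{\overline B}\tau<b\le1.1a$, then*
$$\mu(\overline B\times[a,b])\ge\frac{\pi R^2}{2(b-a)}.$$

*Proof.* Take $z_0=0$. Fix $a<a'<\tau(0)$, $\max_{\overline B}\tau<b'<b$, and $0<s<R/10$. Let $f$ be holomorphic with $\operatorname{Re}f=u$ and $\operatorname{Im}f(0)=0$. Multiply by a positive constant so that $\max_{|z|\le s/4}|f|=1$, and put $h=\log|f|$.

By (5) and the Borel–Carathéodory inequality, for large $k$,
$$\max_{|z|=s}h\ge e^{a'T},\qquad h\le e^{b'T}\ \text{ on }\overline B_{R-s}.\tag{6}$$
Put $N=e^{aT}$ and $Y=\{z\in B_{R-2s}:|f'/f|\ge N\}$. Recall that $|f'/f|=|\nabla h|$.

*Step 1: half of $Y$ is misclassified.* The functions $f$, $f'$ and $f'-Nf$ are bounded by $\exp(Ce^{b'T})$ on $B_{R-5s/4}$. Each has modulus at least $e^{-CN}$ somewhere in $\overline B_s$. For the third function, this follows by differentiating $e^{-Nz}f$, whose modulus is at most $1$ at the origin and at least $2$ somewhere on $|z|=s$. By Jensen's formula, the three functions have $O(N^{1.1})$ zeros in $B_{R-3s/2}$.

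Discard the points within $N^{-0.6}$ of these zeros. Their area is $O(N^{-0.1})$. Discard also the points where $|f'/f|>e^{bT}$. Their area is $O(e^{(b'-b)T})$, because (R2) gives $\int_{B_{R-2s}}|\nabla h|\le Ce^{b'T}$.

In a grid of side $N^{-0.9}$, call a square $Q$ *good* if it misses $\partial D$ and contains a remaining point $z_Q\in Y$. The good squares cover $Y$ up to area $o(1/T)$.

The function $f'/(Nf)$ omits $0,1,\infty$ on $B(z_Q,N^{-0.6})$. By the theorems of Montel and Marty, its spherical oscillation on $3Q$ is $O(N^{-0.3})$. Its modulus at $z_Q$ lies in $[1,N^{0.1}]$. Hence
$$f'/f=\big(1+O(N^{-0.2})\big)\,\xi\quad\text{on }3Q,\qquad \xi=(f'/f)(z_Q).$$

Along lines parallel to $\nabla\arg f(z_Q)$, the sign of $u$ therefore alternates on intervals of length $(1+o(1))\pi/|\xi|$. This is much smaller than the side of $Q$. So $X_k$ fills a fraction $\frac12+o(1)$ of $Q$.

Moreover, $|\cos\arg f|\ge\epsilon$ outside a fraction $O(\epsilon)+o(1)$ of $Q$. At such points the distance to $\{u=0\}$ lies between $\epsilon/(2|\xi|)$ and $4/|\xi|$, so $\ell_k\in[a-o(1),b+o(1)]$. Letting $k\to\infty$ and then $\epsilon\to0$ gives
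$$\mu(\overline B\times[a,b])\ge\tfrac12\limsup_k T|Y|.\tag{7}$$

In particular $|Y|\to0$. By (6), $f$ is then not a monomial. So $h$ is constant on only finitely many circles $|z|=r$ with $s/4\le r\le R-s$.

*Step 2: a metric and its area.* For $t\ge0$ define
$$A(r,t)=\int_{\{h=t\}\cap B_r}|\nabla h|\,d\mathcal H^1,\qquad m(r,t)=\int_0^{2\pi}\big(h(re^{iy})-t\big)_+\,dy .$$
The Laplacian of $(h-t)_+$ is $|\nabla h|\,d\mathcal H^1$ on $\{h=t\}$. Hence $m(r,t)=\int_{s/4}^rA(r',t)\,dr'/r'$, and $A$ is nondecreasing in $r$.

For $2s\le r\le R-2s$, the Poisson bound and (6) give
$$c\,(e^{a'T}-t)\le c'\,m(r,t)\le A(r,t)\le C\,m(R-s,t)\le C'e^{b'T}.$$
On $G=\{2s<|z|<R-2s,\ h>0\}$ define
$$\rho(z)=\big|\tfrac12A(|z|,h(z))+ih(z)\big|.$$
Then $ce^{a'T}\le\rho\le Ce^{b'T}$.

For all but finitely many $t$, the function $A(\cdot,t)$ is continuous. For such $t$, the map $z\mapsto A(|z|,t)$ sends the measure $|\nabla h|\,d\mathcal H^1$ on $\{h=t\}$ to Lebesgue measure on an interval. The coarea formula now bounds our integral by one over a quarter annulus in the variable $\frac12A+it$:
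$$\int_G\frac{|\nabla h|^2}{\rho^2}\le\iint\frac{dA\,dt}{A^2/4+t^2}=\pi\log\frac{Ce^{b'T}}{ce^{a'T}}\le\pi(b-a)T.\tag{8}$$

*Step 3: $m(r,0)=o(A(r,0))$ uniformly for $2s\le r\le R-2s$.* Take any sequence $r_k\to r$ in this interval. The subharmonic functions $h_+/m(r_k,0)$ are locally bounded in $B_r$ and vanish on $B_{s/4}$. Their gradients tend to zero off $Y$, and $|Y|\to0$.

By (R2), these functions tend to zero in $L^1_{\rm loc}$. By the sub-mean inequality they do so locally uniformly. Thus, for every fixed $\eta>0$,
$$\eta A(r_k,0)\ge m(r_k,0)-m(e^{-\eta}r_k,0)=(1-o(1))\,m(r_k,0).$$
This proves the claim.

*Step 4: the length of a circle.* Fix $r\in(2s,R-2s)$ such that $f$ has no zero on $|z|=r$ and $h$ is nonconstant there. Write $h_r$ and $h_{\rm tan}$ for the radial and tangential derivatives. Green's formula gives
$$A(r,t)=\int_{\{|z|=r,\ h>t\}}h_r\,d\mathcal H^1.$$
So $A(r,\cdot)$ is absolutely continuous, and $\partial_tA=-\sum h_r/|h_{\rm tan}|$. Here and below, sums run over the points of the circle where $h=t$.

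Let $t_0=\max(0,\min_{|z|=r}h)$ and $t_1=\max_{|z|=r}h$. Put $W(t)=\frac12A(r,t)+it$. Every level in $(t_0,t_1)$ is attained at least twice, so the triangle inequality gives
$$\sum\frac{|\nabla h|}{|h_{\rm tan}|}\ge\sqrt{4+(\partial_tA)^2}=2|W'(t)|$$
for almost every such $t$.

We have $\arg W(t_1)=\pi/2$. Also $A(r,t_0)=A(r,0)$ and $t_0\le m(r,0)/2\pi$, so $\arg W(t_0)=o(1)$ by Step 3. Therefore
$$\int_{G\cap\{|z|=r\}}\frac{|\nabla h|}\rho\,d\mathcal H^1\ge2\int_{t_0}^{t_1}\frac{|W'|}{|W|}\,dt\ge\pi-o(1).$$

Off $Y$ the integrand is uniformly $o(1)$. Integrate in $r$, and use Cauchy–Schwarz on $Y\cap G$ together with (8):
$$(\pi-o(1))^2(R-4s)^2\le|Y|\cdot\pi(b-a)T.$$
Combine this with (7) and let $s\to0$. ∎

### D.3 The cost of leaving time zero

**Lemma 3.** *There is an absolute constant $c>0$ such that, if $z_0\in\Sigma$ and $B=B(z_0,R)\Subset\Omega$, then*
$$\mu(\overline B\times[0,2])\cdot\max_{\overline B}\tau\ge cR^2.$$

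*Proof.* Take $z_0=0$, $\operatorname{Re}f=u$ and $\operatorname{Im}f(0)=0$, and put $\tau^*=\max_{\overline B}\tau$. If $f$ has no zero on $|z|=r$, let $\omega(r)$ be the largest increment of $\arg f$ along a counterclockwise arc of that circle, the full circle included.

Write $f=e^q\prod(z-\zeta)$, the product being over the zeros in $B_r$. There are at most $\omega(r)/2\pi$ of them. Each $\arg(z-\zeta)$ increases along the circle, so $\operatorname{osc}\operatorname{Im}q\le\omega(r)$. The gradient estimate for $\operatorname{Im}q$ and the bound $\int_E|z-\zeta|^{-1}\le C|E|^{1/2}$ give
$$\int_E|\nabla\arg f|\le C\omega(r)\big(|E|/\delta+|E|^{1/2}\big)\qquad\text{for }E\subset B_{r-\delta}.\tag{9}$$

If $\omega(r_k)$ were bounded along a subsequence with $r_k\in[R/8,R/2]$, this factorization and Borel–Carathéodory would bound $\mathcal N_u(B_{R/16})$. That contradicts $0\in\Sigma$. So $\omega\to\infty$ uniformly on $[R/8,R/2]$.

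On the other hand, $\omega/\pi$ is at most one plus the number of sign changes of $u$ on the circle. By (R3) and (5), $\log\omega\le(\tau^*+o(1))T$ on this interval.

Let $\bar\omega(r)=\inf_{r\le r'\le R/2}\omega(r')$, which is nondecreasing. The sets $J_j=\{r:2^j\le\bar\omega(r)<2^{j+1}\}$ partition $[R/8,R/2)$ into at most $C(\tau^*+o(1))T$ nonempty intervals.

Call a radius *good* if its circle contains no zero of $f$ and at most $n_0$ points of $\partial D$. Since $\partial D$ has finite length, we can fix $n_0$ so that the good radii in $[R/8,R/2)$ have measure at least $R/4$.

A good circle with $r\in J_j$ contains at least $2^j/\pi-2$ successive disjoint arcs on which $\arg f$ increases by $\pi$ and $u$ has constant sign, the signs alternating. Group these arcs into consecutive pairs. All but $n_0$ of the pairs lie in a single component of the circle minus $\partial D$, and then one arc of the pair lies in $X_k$. Hence, for large $k$,
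$$\int_{X_k\cap\{|z|=r\}}|\nabla\arg f|\,d\mathcal H^1\ge2^{j-2}.$$

Let $2\delta_j$ be the measure of the good radii in $J_j$, and suppose $\delta_j>0$. Put
$$E_j=\{z\in X_k:|z|\in J_j,\ |z|<\sup J_j-\delta_j\}.$$
There is a radius $r'\ge\sup J_j-\delta_j/2$ with $\omega(r')<2^{j+1}$. Applying (9) at $r'$ gives $\delta_j\le C(|E_j|/\delta_j+|E_j|^{1/2})$, so $|E_j|\ge c\delta_j^2$.

Since $\sum_j\delta_j\ge R/8$, Cauchy–Schwarz gives $|X_k\cap B|\,(\tau^*+o(1))T\ge cR^2$. Let $k\to\infty$. ∎

### D.4 Extracting the forest

**Lemma 4.** *If $\tau(x)>0$, there is an $H^1$ path $\gamma:[0,1]\to\overline\Omega$ from $x$ to $\partial\Omega$ such that, for every $\beta\in(0,1]$,*
$$\frac\pi2\int_0^\beta|\dot\gamma|^2\,dt\le\mu\big(\{(\gamma(t),t):0\le t<\beta\}\big).$$

*Proof.* The sets $S_t=\partial\Omega\cup\{\tau\ge t\}$ are compact, and $S_t=\partial\Omega$ for $t>1$. Suppose $z\in S_a$ and $0<a<b<1.1a$, and put $R=\operatorname{dist}(z,S_b)$. Applying Lemma 2 with slightly smaller $a$ and $R$, and passing to the limit, gives
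$$\mu\big(\overline B(z,R)\times[a,b]\big)\ge\frac{\pi R^2}{2(b-a)}.\tag{10}$$

Fix $t_0\in(0,\tau(x))$. Take a partition $t_0<\dots<t_n$ of small mesh $\epsilon$, with $1<t_n\le1+\epsilon$. Choose all these times so that $\mu(\overline\Omega\times\{t_j\})=0$.

Put $z_0=x$, and let $z_{j+1}$ be a point of $S_{t_{j+1}}$ nearest to $z_j$. Let $\gamma^\epsilon$ interpolate the points $(t_j,z_j)$ linearly and be constant outside $[t_0,t_n]$. The boxes in (10) for the different steps overlap only in $\mu$-null sets. Hence $\frac\pi2\int|\dot\gamma^\epsilon|^2\le M$, and every step has length $O(\sqrt\epsilon)$.

Along a subsequence, $\gamma^\epsilon\to\gamma$ uniformly and weakly in $H^1$, with $\gamma(0)=x$ and $\gamma(1)\in\partial\Omega$. For $\beta'<\beta$, the boxes with $t_j<\beta'$ eventually lie in any given neighbourhood of the graph of $\gamma$ over $[0,\beta']$. By (10) and weak lower semicontinuity, $\frac\pi2\int_0^{\beta'}|\dot\gamma|^2$ is at most the $\mu$-measure of that graph. Let $\beta'\uparrow\beta$. ∎

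**Proof of Theorem 2.** We show that $\Sigma$ is a cut with $\mathcal A(\Sigma)\le2M/\pi$.

*Zero area.* Let $z\in\Sigma\cap\Omega$. As $R\to0$, we have $\max_{\overline B(z,R)}\tau\to\tau(z)$. Hence $\mu(\overline B(z,R)\times[0,2])/R^2\to\infty$, by Lemma 3 if $\tau(z)=0$ and by Lemma 2 otherwise. A finite measure has infinite density only on a set of zero area.

*The sign pattern.* On a component of $\Omega\setminus\Sigma$, divide $u_k$ by its maximum modulus on a fixed closed disc. By (4), the resulting sequence is locally bounded. A subsequence converges, together with conjugates vanishing at a fixed point, to a holomorphic $f$ with $\operatorname{Re}f\not\equiv0$.

Since $|X_k|\to0$, we have $\operatorname{Re}f\ge0$ in $D$ and $\operatorname{Re}f\le0$ outside $\overline D$. The strong maximum principle and unique continuation make both inequalities strict. So $\Sigma$ is a cut.

*The action.* Take distinct points $x_1,\dots,x_n\in\{\tau>0\}$, with paths $\gamma_i$ from Lemma 4. Inductively, let $\beta_i$ be the first time at which $(\gamma_i(t),t)$ lies on the graph of some $\gamma_j|_{[0,\beta_j]}$ with $j<i$. Put $\beta_i=1$ if there is no such time.

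The graphs over $[0,\beta_i)$ are pairwise disjoint, so
$$\frac\pi2\sum_i\int_0^{\beta_i}|\dot\gamma_i|^2\,dt\le M.$$
Use the endpoints of these graphs as vertices, and replace the arcs between consecutive vertices by segments. This gives a drainage forest. By Cauchy–Schwarz, its action is at most $2M/\pi$.

By Lemma 3, every point of $\Sigma\cap\Omega$ is a limit of points with $\tau>0$. Points of $\partial\Omega$ cost nothing. Thus (2) gives $\mathcal A(\Sigma)\le2M/\pi$. ∎

## Appendix E. Proof of Theorem 3

Fix $\eta\in(0,1)$ and a cut $\Sigma$ with $\mathcal A(\Sigma)\le\kappa(D)+\eta$, and let $f$ be its holomorphic function. We may assume $\partial\Omega\subset\Sigma$.

Let $V$ be the union of the closed grid squares $Q$ of side $\delta$ that meet $\Sigma$. Since $|\Sigma|=0$, we can fix $\delta$ so that $|V|\le\eta^2$. Choose points $x_Q\in Q\cap\Sigma$, and a drainage forest for them with action at most $\kappa(D)+2\eta$.

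In this appendix, $C$ depends only on $\Omega$, $D$ and $B_*$. Constants in $O(\cdot)$ may depend on everything except $T$.

Put $\Gamma=\bigcup_Q\big(\partial Q\cup(Q\cap\partial D)\big)$. Define $f_1=f$ on $\Omega\setminus V$ and $f_1=2\mathcal I^D-1$ elsewhere. Because $\Sigma\subset\operatorname{int}V$, the function $f_1$ is bounded and holomorphic on $\mathbb C\setminus\Gamma$. Its real part has the desired sign almost everywhere in $\Omega$.

**Lemma 5.** *For large $T$ there are $s\asymp T^{-3}$, a continuous subharmonic $U\ge0$ on $\mathbb C$, and a partition $\Omega=G_0\cup G_1\cup G_2$ such that:*

1. *$U\ge e^{\eta T}$ within distance $s$ of $\Gamma$, and $U\le e^{(1+C\eta)T}$ on $2B_*$;*
2. *$U=0$ on $B(z,s)$ for $z\in G_0$;*
3. *$U(z)\ge e^{\eta T/2}$ and $\sup_{B(z,s)}U\le\frac32U(z)$ for $z\in G_1$;*
4. *$|G_1|\le(\pi\kappa(D)+C\eta)/T$ and $|G_2|\le C\eta/T$.*

*Proof.* We assemble $U$ from nonnegative continuous *pieces*. Each piece is at least $1$ on a closed *entry disc* and is subharmonic outside a closed *exit disc*. There are three kinds.

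- A *bump* from $\overline B(p,r)$ to $\overline B(p',r')$ is $\log^+\big(R/\max(|z-p'|,r')\big)$, where $R=e\,(r+r'+|p-p'|)$. Its height is $\log(R/r')$ and its support has radius $R$.
- A *tube* belongs to an edge $e$ from $p$ to $q\ne p$. Put $\nu=T\Delta t_e/|e|$, and use coordinates with $p=(0,0)$ and $q=(|e|,0)$. The tube equals $\sinh(\nu x+3)\cos\nu y$ on the rectangle $-3/\nu\le x\le|e|$, $|y|\le\pi/(2\nu)$. It is cut off linearly over a further length $1/\nu$ and vanishes elsewhere. Its entry and exit discs are $\overline B(p,1/\nu)$ and $\overline B(q,2/\nu)$, and its height is $O(\exp(T\Delta t_e))$.
- An *outlet* at a root $q$ is $T(\mathbf n\cdot(z-q))_+$, where $\mathbf n$ is the outer unit normal of a supporting line of $\Omega$ at $q$. It vanishes on $\Omega$. Its entry disc is $\overline B(q+2\mathbf n/T,1/T)$, and it needs no exit disc.

*Collecting $\Gamma$.* Choose $J$ with $2^{-J}\asymp T^{-3}$. For $0\le j\le J$ put
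$$n_j=\lceil\eta T2^{-j/2}\rceil,\qquad r_j=2^{-j}\delta/n_j.$$
Then $r_j\le r_{j-1}\le2r_j$, and $n_J=1$ for large $T$. Put $s=r_J/4$.

By (H), each $Q$ has at most $C2^j$ dyadic subsquares of generation $j$ that meet $\Gamma$. From the centre of each such subsquare, lay a chain of $n_j$ equally spaced bumps to the centre of its parent. All its discs have radius $r_j$, except the last exit disc, which has radius $r_{j-1}$. For $j=0$, end the chain at $\overline B(x_Q,r_0)$.

The entry discs of generation $J$ cover the $s$-neighbourhood of $\Gamma$. Every bump in these chains has height below $3$. A route through the chains has at most $\sum_jn_j\le4\eta T+J+1$ bumps. The $s$-neighbourhoods of all their supports have total area at most
$$C\frac{|V|}{\delta^2}\sum_j2^jn_jr_j^2\le\frac{C|V|}{\eta T}\le\frac{C\eta}T.$$

*Following the forest.* Contract the edges of length zero. Place a tube on each remaining edge and an outlet at each root. At each vertex, join every incoming chain or tube to the outgoing tube or outlet by one bump. These $O(1)$ extra bumps have height $O(1)$ and radius $O(1/T)$.

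*Gluing.* Working towards the outlets, multiply each piece by the larger of $e^{\eta T}$ and twice the maximum of its already scaled predecessors. Let $U$ be the maximum of all the scaled pieces.

On its exit disc, a piece is strictly smaller than its successor. So a piece attaining the maximum at a point is subharmonic near that point. Hence $U$ satisfies the local sub-mean inequality and is subharmonic. Since $\sum\Delta t_e\le1$ along every route, property 1 follows.

Let $G_2$ consist of the points of $\Omega$ that are within $s$ of the support of a bump, within $T^{-2}$ of $\partial\Omega$, or within $T^{-2}$ of the boundary of a rectangle. Let $G_1$ be the rest of the rectangles in $\Omega$, and let $G_0$ be the remainder. The cut-off end of each tube lies in the support of a bump, so property 2 holds.

Each rectangle has area $\pi|e|^2/(T\Delta t_e)+O(T^{-2})$, which gives property 4.

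If $z\in G_1$, the only pieces that are nonzero on $B(z,s)$ are tubes that are positive and harmonic on $B(z,T^{-2})$. Before scaling, their values at $z$ are at least a constant times $T^{-2}$. Harnack's inequality now gives property 3. ∎

**Proof of Theorem 3.** Take a smooth $\chi:\mathbb C\to[0,1]$ that vanishes near $\Gamma$, equals $1$ outside the $s$-neighbourhood of $\Gamma$, and has $|\nabla\chi|\le C/s$. By (R4), solve $\bar\partial\psi=f_1\bar\partial\chi$ on $2B_*$ with
$$\int_{2B_*}|\psi|^2e^{-2U}=O\big(s^{-2}\exp(-2e^{\eta T})\big).$$
Then $F=\chi f_1-\psi$ is holomorphic. For $z\in G_0$ we have $\chi=1$ on $B(z,s)$, so $\psi$ is holomorphic there. The sub-mean inequality gives
$$|F-f_1|\le e^{-T}\ \text{ on }G_0,\qquad |F(z)|=O(s^{-1})\exp\Big(\sup_{B(z,s)}U\Big)\ \text{ on }B_*.$$

Let $(e_j)$ be an orthonormal basis of the holomorphic functions in $L^2(2B_*,e^{-4U})$. Put $Z=\sum_j\xi_je_j$, where the $\xi_j$ are independent standard complex Gaussians. Then $Z$ is almost surely holomorphic, and $\operatorname{Re}Z(z)$ is a centred Gaussian of variance $K(z)/2$, where $K=\sum_j|e_j|^2$. By (R4) and the sub-mean inequality,
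$$c\,e^{4U(z)}\le K(z)\le s^{-2}\exp\Big(4\sup_{B(z,s)}U\Big)\qquad\text{on }\tfrac32B_*.$$

Set $H=e^TF+Z$ and $\mathcal I=\frac12+\frac1\pi\arctan\operatorname{Re}H$. We estimate the expected error on each part of $\Omega$.

- On $G_0$, first discard the set where $|\operatorname{Re}f_1|<e^{-T/2}$. Its area is $O(e^{-cT})$ for some $c>0$, because $\operatorname{Re}f$ is real analytic and nowhere locally zero near the compact set $\overline{\Omega\setminus V}$. On the rest, $e^T\operatorname{Re}F$ has the correct sign and modulus at least $e^{T/2}-1$, while $K\le s^{-2}$. The total contribution is $o(1/T)$.
- On $G_1$, we have $e^T|F|/\sqrt K=O(e^Ts^{-1}e^{-U/2})=o(1)$ uniformly. So the law of $\operatorname{Re}H(z)$ is within $o(1)$ of a symmetric law in total variation. Hence $\mathbb E|\mathcal I-\mathcal I^D|=\frac12+o(1)$.
- On $G_2$, the pointwise error is at most $1$.

Therefore
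$$\mathbb E\,\|\mathcal I-\mathcal I^D\|_{L^1(\Omega)}\le\frac{\frac\pi2\kappa(D)+C\eta}{T}.$$

Also $\mathbb E\sup_{B_*}|Z|^2\le C\int_{\frac32B_*}K$. By Markov's inequality, after enlarging $C$, we have $\sup_{B_*}|H|\le\exp(e^{(1+C\eta)T})$ with probability $1-o(1)$. Some outcome in this event has error at most $1+o(1)$ times the expectation. Replace $T$ by $T/(1+C\eta)$ and take $\eta$ small. ∎

## Appendix F. Proof of Proposition 5

*The general bounds.* Every point of $\partial D$ is a limit of points of $D$ and of points outside $\overline D$. So for any cut $\Sigma$,
$$\partial D\setminus\Sigma=\{\operatorname{Re}f=0\}.\tag{11}$$
By the maximum principle, $\Sigma$ must then meet the closure of every component of $D$. Cauchy–Schwarz gives $\mathcal A(\{x\})=d(x)^2$, and the lower bound follows.

For the upper bound, take $2^{-j}$-nets $F_j\subset\partial D$ with $O(2^j)$ points. By (2),
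$$\sqrt{\mathcal A(F_{j+1})}\le\sqrt{\mathcal A(F_j)}+C2^{-j/2}.$$
So $\mathcal A(F_j)$ is bounded. Every finite subset of $\partial D$ is a limit of lists of points from $F_j$, so (2) gives $\mathcal A(\partial D)<\infty$.

*(i)* Let $x\in\partial D$ be nearest to $\partial\Omega$. Let $f$ map $D$ conformally onto the right half-plane with $f(x)=\infty$. For a disc, $f$ is a Möbius map, so $\{x\}$ is a cut.

For an ellipse, use the coordinate $z=\frac12\sqrt{p^2-q^2}\,(w+w^{-1})$ and put $R^2=(p+q)/(p-q)$. The annulus $R^{-1}<|w|<R$ covers $D$. Schwarz reflection in $|w|=R$ extends $f$ to $R<|w|<R^3$, with negative real part there. The coordinate is univalent on $|w|>1$, and $|w|=R^3$ is the stated confocal ellipse. Again $\{x\}$ is a cut.

*(ii)* If $\partial D\not\subset\Sigma$, the zero set in (11) is nonempty. Zeros of a harmonic function are not isolated, while the critical points of $f$ near such a zero are. So $\partial D$ is an analytic arc near some point, contrary to the assumption. Hence every cut contains $\partial D$.

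*(iii)* The net argument at scale $\varepsilon$ bounds $\sqrt\kappa$ above by $\sqrt{\mathcal A(\{x_j\})}+O(\varepsilon)$. Every cut contains a point within $O(\varepsilon)$ of each $x_j$, so (2) gives the matching lower bound.

*(iv)* Paths that never merge have least action $d(x_1)^2+d(x_2)^2$. Suppose instead that they merge at $y$, and put $r=|y-m|$. Then $|x_1-y|^2+|x_2-y|^2=2a^2+2r^2$. Optimizing the merging time gives the action
$$\Big(\sqrt{2a^2+2r^2}+d(y)\Big)^2\ge\big(a+r+d(m)-r\big)^2=(d(m)+a)^2.$$
Equality holds when $y$ lies at distance $a$ from $m$ on a shortest segment from $m$ to $\partial\Omega$. ∎
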